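# Weighted Fictitious Play Has Convergent Time Averages in Almost Every Finite Game, at Every Common Rate of Forgetting

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study weighted fictitious play in finite games with any number of players. Players discount the past by a common factor δ and choose exact best replies, breaking ties by a fixed priority order. For all games outside a set of measure zero, we prove that the time average of play converges for *every* δ ∈ (0,1) and *every* initial belief. Given the game and δ, there are only finitely many possible limits. Play eventually either repeats a finite cycle or alternates between two fixed strings of actions according to an irrational rotation. The second possibility occurs in an open set of games, although in almost every game it is confined to a set of δ of Hausdorff dimension zero. The exceptional games cannot be ignored: we give a three player game in which, under independent beliefs, the time average can diverge at every δ.

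*Journal of Economic Literature* classification numbers: C72, C73, D83.

Keywords: Games, Learning, Weighted Fictitious Play, Time Averages, Piecewise Contractions, Sturmian Sequences.

## 1 Introduction

A theory of learning has to say something about games in which players do not learn an equilibrium. The least one could ask for is a long run frequency for each action, since frequencies are what an experimenter records. Classical fictitious play does not supply even this. In the example of Shapley (1964), and in all nearby games, the frequencies can oscillate forever.

Benaïm, Hofbauer and Hopkins (2005), henceforth BHH, saw that forgetting changes the picture. They considered weighted fictitious play, in which old observations are discounted by a factor δ, as experimental evidence suggests they are (Cheung and Friedman (1997), Camerer and Ho (1999)). For a class of monocyclic games and δ close to one, they showed that average play is close to the time average of the Shapley polygon, or TASP. This prediction has since been taken to the laboratory (Cason, Friedman and Hopkins (2010)). Their argument passes through the continuous time best response dynamics, which can be chaotic in other games (Cowan (1992), Sparrow, van Strien and Harris (2008)). In their Section 7, BHH name this as an obstacle to a general theory and express the hope that time averages converge nonetheless.

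We prove that, for weighted fictitious play itself, they do in almost every finite game. Suppose that the players share a forgetting factor and break ties by a fixed priority order. After one null set of games has been removed, the time average of play converges for every δ ∈ (0,1) and every initial belief, at rate 1/t. No assumption is made about the number of players, the equilibria or the best response dynamics. We also classify long run play. For each remaining game and each δ, there are finitely many cycles and at most one further regime, in which two fixed strings of actions alternate according to an irrational rotation.

Both the extra regime and the null set are needed. The rotation appears, for suitable δ, in an open set of 2×2 games. For each δ there is a symmetric game in which the time average can diverge. With three players and independent beliefs, one game serves for all δ at once.

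Weighted fictitious play is a piecewise contraction, and the closest mathematical work concerns such maps. They are known to be asymptotically periodic for typical parameters in the plane (Bruin and Deane (2009)), on the interval (Nogueira, Pires and Rosales (2018)) and in higher dimensions (Gaivão and Pires (2024), Jain and Liverani (2024)), under various hypotheses. On the interval, Gaivão and Nogueira (2022) and Gaivão (2022) show that the exceptional parameters have dimension zero. We borrow their idea of covering those parameters by counting itineraries.

The higher dimensional results discard the parameters at which the attractor touches a discontinuity. A statement about every δ must include them, and our main contribution is to determine what happens there. We show that, in a generic game of any size, the dynamics at such a parameter reduce to a contraction of the line with two branches. Maps of that kind are classical (Keener (1980), Gambaudo and Tresser (1988), Laurent and Nogueira (2018)).

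The proof also requires that play have zero entropy. For polyhedral discontinuities, results of this type are due to Buzzi (2001) and Kruglikov and Rypdal (2006), while general piecewise contractions can have positive entropy (Catsigeras et al. (2016)). With three or more players the discontinuities can be curved, and we give a different argument that covers every game.

All our results hold δ fixed as time passes. We make no claim about the further limit δ → 1, or about time averages of the continuous time dynamics.

## 2 An Overview: Cycles versus Rotations

Call a sequence s₀, s₁, … of signs *Sturmian of slope ρ*, where ρ ∈ (0,1) is irrational, if sₙ = + exactly when nρ mod 1 lies in a fixed half open arc of length ρ. The first n terms then contain nρ + O(1) plus signs. Such sequences arise in the simplest game without a symmetric pure equilibrium.

**Example 1** A single population plays a Hawk–Dove game with equilibrium weight θ ≠ 1/2 on Hawk. Let $x_t$ be the believed probability of Hawk, which is played when $x_t\le\theta$. The variable $r_t=(\theta-x_t)/(1-\delta)$ obeys

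$$r_{t+1}=\begin{cases}\delta r_t+\theta-1&\text{if } r_t\ge0,\\ \delta r_t+\theta&\text{if } r_t<0.\end{cases}\tag{1}$$

This is a contracted rotation. The frequency of Hawk is its rotation number, which is continuous in the parameters (see Laurent and Nogueira (2018)). For small δ the two actions alternate, so the frequency is 1/2. As δ → 1 it tends to θ, because eventually $|x_t-\theta|\le1-\delta$. The frequency is therefore irrational for uncountably many δ, and at these values play is eventually Sturmian (Lemma 4 in the Appendix).

Our theorem says that larger generic games produce nothing more complicated. The reason is as follows. Recent observations determine beliefs up to a small error. So they determine play, unless someone is almost indifferent. If that does not happen in the long run, play follows a rule with finite memory and must cycle.

Indifference after a given infinite history is one equation on the payoffs and δ. There are uncountably many histories, but we show that those which can actually arise are too few to affect a count of dimensions. By varying δ in a generic game, one can then satisfy one such equation but not two. Thus at most one history leaves a player indifferent. Whenever recent experience resembles that history, she makes a binary choice, and this choice fixes everyone's play until the next such occasion. Her successive choices are governed by a map like (1).

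## 3 The Model

There are finitely many players. Player i has a finite ordered set of actions $A_i$, and $A=\prod_iA_i$ is the set of profiles. Her payoff is $u_i(k,b)$, where $k\in A_i$ is her action and $b\in B_i=\prod_{j\ne i}A_j$ is her *observation*. We also allow the single population model of BHH. There we have one representative player, $B_1=A_1$, and her observation is the action just taken by the population. In either case a profile is determined by any one player's action together with her observation. With the action sets fixed, a game is a point $u\in\mathbf R^D$, where $D=\sum_i|A_i||B_i|$.

A belief of player i is either a list of distributions, one for each opponent (*independent beliefs*), or a single distribution on $B_i$ (*joint beliefs*). Fix one of these conventions. For a belief y, let $[y]$ be the distribution on $B_i$ that it defines. Let $e(b)$ be the belief that is certain of b. We call the model *linear* if every belief is a single distribution. This covers a single population, two players, and any number of players with joint beliefs.

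Initial beliefs $x_0^i$ are arbitrary and need not agree across players. At t = 0, 1, …, each player chooses the first of her best replies to $x^i_t$. If the resulting profile is $a_t$ and her observation is $b^i_t$, she updates by

$$x^i_{t+1}=\delta x^i_t+(1-\delta)e(b^i_t),\qquad 0<\delta<1.\tag{2}$$

We call $(a_t)_{t\ge0}$ a *play*. Every tail of a play is again a play. Its *time average* $w_t$ is the empirical distribution of $a_0,\dots,a_{t-1}$ on A.

A *comparison* is a triple $c=(i,k,l)$ with $k<l$ in $A_i$. Put

$$u_c(b)=u_i(k,b)-u_i(l,b),\qquad P_c(y)=u_c\cdot[y].$$

Then $P_c$ is a polynomial, which is linear in the linear model. The *outcome* of c at time t is + if $P_c(x^i_t)\ge0$ and − otherwise. A player's action is a function of the outcomes of her comparisons. The game has *no payoff ties* if $u_c(b)\neq0$ for all c and b.

## 4 Results on Limiting Histories

Let $W_n(u,\delta)$ be the set of strings of n consecutive profiles that occur in some play.

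**Proposition 1** *For every game and every δ ∈ (0,1),*
$$\lim_{n\to\infty}\tfrac1n\log|W_n(u,\delta)|=0.$$

**Proof:** See the Appendix. ∎

Let $X=X(u,\delta)\subset A^{\mathbf Z}$ be the set of two-sided sequences all of whose finite strings occur in plays. It is compact and invariant under the shift σ. For $a\in A^{\mathbf Z}$, write $b^i_t(a)$ for player i's observation of $a_t$. The belief formed from the infinite past of a is

$$\pi^i(a)=(1-\delta)\sum_{n\ge1}\delta^{n-1}e\big(b^i_{-n}(a)\big).$$

**Definition 1** *An **indifference point** is a pair (c,z), where c is a comparison of some player i, $z\in\pi^i(X)$ and $P_c(z)=0$. The pair (u,δ) is **regular** if there is no indifference point, or if there is exactly one, (c,z), and the derivative $\ell=DP_c(z)$ satisfies*

$$\ell\big(\pi^i(a)-\pi^i(a')\big)\ne0\quad\text{whenever } a,a'\in X\text{ and } b^i_{-1}(a)\ne b^i_{-1}(a').\tag{3}$$

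Failure of regularity has codimension at least two.

**Proposition 2** *The pairs $(u,\delta)\in\mathbf R^D\times(0,1)$ that are not regular form a set of Hausdorff dimension at most D − 1.*

**Proof:** See the Appendix. ∎

**Proposition 3** *Suppose (u,δ) is regular. Then there are finitely many periodic sequences of profiles, and at most one triple $(R_+,R_-,\rho)$ of two finite strings of profiles and an irrational number, such that every play has a tail which is either*

*(i) one of the periodic sequences, or*

*(ii) a concatenation $R_{s_0}R_{s_1}R_{s_2}\cdots$, where s is Sturmian of slope ρ.*

**Proof:** See the Appendix. ∎

## 5 Convergence of Time Averages

We can now state the main result.

**Theorem 1** *Fix the action sets. There is a set $\mathcal N\subset\mathbf R^D$ of Hausdorff dimension at most D − 1, and hence of Lebesgue measure zero, with the following property. For every $u\notin\mathcal N$ and every δ ∈ (0,1), the conclusion of Proposition 3 holds. In particular, there is a finite set $L(u,\delta)$ of distributions on A such that, from any initial beliefs,*

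$$w_t=w+O(1/t)\quad\text{for some } w\in L(u,\delta).$$

*The limit w and the implied constant may depend on the initial beliefs.*

**Proof:** Let $\mathcal N$ be the projection to $\mathbf R^D$ of the set in Proposition 2. Projection does not increase Hausdorff dimension. If $u\notin\mathcal N$, then (u,δ) is regular for every δ, so Proposition 3 applies.

In case (i), $w_t$ is within O(1/t) of the average over the cycle. In case (ii), let $n_\pm\in\mathbf R^A$ count the profiles in $R_\pm$. The first n strings include $n\rho+O(1)$ copies of $R_+$. Hence $w_t$ is within O(1/t) of

$$\frac{\rho\, n_++(1-\rho)\,n_-}{\rho|R_+|+(1-\rho)|R_-|}.\qquad∎$$

Summing (2) shows that the time averages of beliefs converge at the same rate.

A game chosen for an experiment need not be generic. For a given game we have the following, at the cost of excluding some values of δ.

**Proposition 4** *Fix a game. Suppose that the model is linear or that the game has no payoff ties. For every δ outside a set of Hausdorff dimension zero, there are T and p ≥ 1 such that every play satisfies $a_{t+p}=a_t$ for all $t\ge T$.*

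**Proof:** See the Appendix. ∎

This covers every two player game, including Shapley's and those with chaotic best response dynamics. It also shows that, in almost every game, the Sturmian regime is confined to a set of δ of dimension zero.

## 6 Stochastic Choice

Suppose now that the players choose independently by the logit rule. Each action has probability proportional to the exponential of β times its expected payoff. Beliefs are still updated by (2), and they form a Markov chain. Let $z_\beta$ be the distribution of the profile under a stationary distribution of this chain. In their single population model, BHH (Proposition 6) show that the chain is ergodic, so that $z_\beta$ is the long run average of play.

**Proposition 5** *Suppose that the model is linear and the game has no payoff ties. For every δ outside a set of Hausdorff dimension zero, each limit point of $z_\beta$ as β → ∞ is a convex combination of the averages over the finitely many cycles given by Proposition 4.*

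**Proof:** See the Appendix. ∎

## 7 Exceptional Games

The first example shows that $\mathcal N$ cannot be dropped from Theorem 1. It also shows that Proposition 4 fails without its hypothesis.

**Example 2** There are three players with independent beliefs. Player 1 chooses 0, 1 or Out. Player 2 chooses 0 or 1. Player 3 waits, calls 0 or calls 1.

Each of players 1 and 2 earns 1 from action $j\in\{0,1\}$ if j is called, and 0 otherwise. Out pays −1, so it is never used. Player 3 earns 0 by waiting. By calling j she earns 1 if player 1 is Out, −1 if both opponents play j, and 0 otherwise.

Take any δ. Suppose that players 1 and 2 start with the same belief about player 3, so that they always act alike. Suppose also that player 3 initially gives Out probability ζ > 0. Let $q^j_t$ be the probability she gives to both opponents playing j. Her expected payoff from calling j is $\delta^t\zeta-q^j_t$.

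If players 1 and 2 played j forever, we would have $q^j_t\to1$ and $q^{1-j}_t=O(\delta^{2t})$. Player 3 would eventually call 1 − j in every period, and they would switch. So they switch infinitely often, say at times $t_1<t_2<\cdots$.

Suppose they play j on $[t_n,t_{n+1})$. Waiting only rescales their payoff difference, and calling j moves it in favour of j. Hence player 3 called 1 − j at $t=t_{n+1}-1$. Since both played 1 − j at $t_n-1$,

$$(1-\delta)^2\delta^{2(t-t_n)}\le q^{1-j}_t\le\delta^t.$$

Thus $t_{n+1}\ge2t_n-C$ for a constant C. If the frequency of action 1 converged, its frequency on $[t_n,t_{n+1})$ would therefore converge too. But that frequency alternates between 0 and 1.

Divergence is also possible in the linear model. The next example adapts a known method for turning interval exchanges into piecewise contractions (see Pires (2019)).

**Example 3** Fix δ. Let S be a minimal interval exchange of [0,1) that is not uniquely ergodic (Keane (1977)). Two of its ergodic measures differ on some half open interval H, and the typical points of each are dense. By Baire's theorem, the frequency of visits to H fails to converge along the orbit $\xi_t=S^t\xi$ for a residual set of ξ. Choose such a ξ whose orbit avoids 0, the discontinuities of S and the ends of H.

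Cut [0,1) at those points and at $S^{-1}\xi$. This gives open intervals $H_1<\dots<H_N$. The function

$$g(s)=(1-\delta)\sum_{t\ge0:\ \xi_t<s}\delta^t$$

is strictly increasing. On $H_k$ it satisfies $g(Ss)=\delta g(s)+(1-\delta)\gamma_k$ for a constant $\gamma_k$. Let $\theta_k$ be its value at the right end of $H_k$, and define a single population game by

$$u(k,l)=k\gamma_l-\sum_{j<k}\theta_j.$$

Against belief x, action k + 1 earns $\gamma\cdot x-\theta_k$ more than action k. So k is the unique best reply when $\gamma\cdot x\in g(H_k)$.

The sequence $g(\xi_t)$ has infinitely many limit points, all in $[\min\gamma,\max\gamma]$. Hence $g(\xi_T)=\gamma\cdot x_0$ for some T and some belief $x_0$. Starting from this belief, induction gives $\gamma\cdot x_t=g(\xi_{T+t})$. The combined frequency of the actions k with $H_k\subset H$ does not converge.

## 8 Conclusions

BHH found that forgetting can make average play converge where equilibrium is unstable. We have shown that this holds in almost every finite game and at every common rate of forgetting. Under this model, therefore, settled frequencies are no evidence that players have reached an equilibrium, or even that the game has a stable one.

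Three questions remain. We have not determined when the sets $L(u,\delta)$ converge as δ → 1, which is what a general definition of the TASP would require. Proposition 5 does not say which cycles are selected by small noise. Finally, if each player's forgetting factor varies separately, several indifference points could occur together, and our classification does not cover that case.

## Appendix

Throughout, C denotes a constant that may change from line to line.

**Proof of Proposition 1:** The limit is the topological entropy of the closure of the set of plays. Suppose it is positive. By the variational principle (Walters (1982)) and passage to the natural extension, X carries an ergodic measure μ of positive entropy.

Write $\pi=(\pi^i)_i$. For $\alpha\in A$, define the measure $\nu_\alpha(E)=\mu\{a:\pi(a)\in E,\ a_0=\alpha\}$. If these measures were mutually singular, $a_0$ would almost surely be a function of the past, and the entropy would be zero. So there are $\alpha\ne\alpha'$ for which $\lambda=\min(\nu_\alpha,\nu_{\alpha'})$ is not zero.

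Descending chains of real algebraic sets terminate. We may therefore choose an algebraic set Z that is minimal subject to $\lambda(Z)>0$. Every polynomial either vanishes on Z or is nonzero λ-almost everywhere on Z.

By the ergodic theorem, there is $a\in X$ with the following property, where $p_t=\pi(\sigma^ta)$. For every open ball O with rational centre and radius and with $\lambda(Z\cap O)>0$, each of α and α′ occurs as $a_t$ at infinitely many $t\ge0$ with $p_t\in Z\cap O$.

For each n, some initial beliefs $p_0+v_n$ generate $a_0,\dots,a_n$. In that play the beliefs at time $t\le n$ are $p_t+\delta^tv_n$. Regard each $P_c$ as a polynomial in the whole list of beliefs, let d bound the degrees, and expand over multi-indices γ:

$$P_c(p_t+\delta^tv_n)=\sum_{|\gamma|\le d}\delta^{|\gamma|t}P_{c,\gamma}(p_t)\,v_n^\gamma.\tag{4}$$

We use an elementary fact. Any sequence of vectors $\xi_n$ in a Euclidean space has a subsequence for which there are vectors $g_1,\dots,g_q$ as follows. For each h and all large n, the sign of $h\cdot\xi_n$ is that of the first nonzero number among $h\cdot g_1,\dots,h\cdot g_q$, and is zero if there is none. Indeed, if $\xi_n=0$ along a subsequence, take q = 0. Otherwise let $g_1$ be a subsequential limit of $\xi_n/|\xi_n|$, and repeat with the components orthogonal to $g_1$.

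Apply this to $\xi_n=(v_n^\gamma)_{|\gamma|\le d}$, and let n → ∞ in (4) with t fixed. We obtain finitely many polynomials $Q_{c,l,j}$ such that, for every $t\geq0$, the profile $a_t$ is one fixed function of the signs of the numbers

$$F_{c,l}(t)=\sum_{j=0}^d\delta^{jt}Q_{c,l,j}(p_t).$$

Choose a point in the support of $\lambda|_Z$ at which every $Q_{c,l,j}$ that does not vanish on Z is nonzero. Choose a rational ball O containing it on which these polynomials are bounded away from zero. Then $\lambda(Z\cap O)>0$.

Let t be large, with $p_t\in Z\cap O$. If $Q_{c,l,j}$ vanishes on Z for every j, then $F_{c,l}(t)=0$. Otherwise $F_{c,l}(t)$ has the sign on O of the first $Q_{c,l,j}$ that does not. So $a_t$ is the same at all such times, which contradicts the choice of a. ∎

Proposition 1 gives no bound that is uniform in the parameters. The next lemma is an adequate substitute, because the Hausdorff dimension of a countable union is the supremum of the dimensions.

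**Lemma 1** *For each ε > 0, the space $\mathbf R^D\times(0,1)$ is a countable union of sets E for which $\big|\bigcup_{(u,\delta)\in E}W_n(u,\delta)\big|\le C_Ee^{\varepsilon n}$ for all n.*

**Proof:** For each parameter choose m with $|W_m|\le e^{\varepsilon m}$. Group the parameters by the pair $(m,W_m)$, which takes countably many values. Within a group, cut a string of length n into blocks of length m and a remainder. There are at most $|A|^me^{\varepsilon n}$ possibilities. ∎

**Lemma 2** *Fix $\delta_1<1$ and positive η, B, d. There are K ≥ 1 and C such that, if $f(\delta)=\sum f_n\delta^n$ has $|f_0|\ge\eta$ and $|f_n|\le B(n+1)^d$, then for every τ > 0 the set $\{\delta\in[0,\delta_1]:|f(\delta)|\le\tau\}$ is covered by K intervals of length $C\tau^{1/K}$.*

**Proof:** The argument is standard. Take $\delta_1<R<R'<1$. The functions f have a common bound $B'$ on the complex disc of radius R′. By Jensen's formula, there is a common bound K ≥ 1 on the number of their zeros $\zeta_j$ in the open disc of radius R.

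Divide f by the Blaschke factors $R(\zeta-\zeta_j)/(R^2-\bar\zeta_j\zeta)$. The quotient g has no zeros in that disc, and satisfies $|g|\le B'$ and $|g(0)|\ge\eta$. Harnack's inequality for $\log(B'/|g|)$ gives a uniform bound $|g|\ge\eta'>0$ on $[0,\delta_1]$. Each factor has modulus at least $|\zeta-\zeta_j|/2$. Hence $|f(\delta)|\ge\eta'(\min_j|\delta-\zeta_j|/2)^K$, or $|f(\delta)|\ge\eta'$ if there are no zeros. ∎

**Proof of Proposition 2:** If (u,δ) is not regular, it has an indifference point (c,z), belonging to some player i, and one of the following holds.

(a) There is a second indifference point $(c',z')$.

(b) There are $a,a'\in X$ such that $v=\pi^i(a)-\pi^i(a')$ is nonzero and $DP_c(z)v=0$.

(c) There are $a,a'\in X$ with $b^i_{-1}(a)\ne b^i_{-1}(a')$ and $\pi^i(a)=\pi^i(a')$.

The indifference point gives the equation $\Lambda(u)=0$, where Λ is the linear form $u\mapsto u_c\cdot[z]$. Its norm is bounded away from zero. In cases (a) and (b) there is a second linear equation $\Lambda'(u)=0$, and we claim that Λ and Λ′ are independent.

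In (a) with $c\ne c'$, the two forms involve different players or different pairs of actions. In (a) with $c=c'$, the vectors $[z]$ and $[z']$ are distinct probability distributions, so they are not proportional. In (b), $\Lambda'(u)=u_c\cdot V$, where V is the derivative of $y\mapsto[y]$ at z in direction v. The marginals of V are the components of v, so $V\ne0$. Its entries sum to zero, while those of $[z]$ sum to one. This proves the claim.

Fix $\delta_1<1$. Let K be given by Lemma 2 with η = B = d = 1, and then fix ε > 0. It suffices to consider parameters with $\delta\le\delta_1$ and u bounded, lying in one set E of Lemma 1. In cases (a) and (b) we may also suppose that the Gram determinant of Λ and Λ′ exceeds a fixed positive number. Countably many such pieces cover all the irregular parameters with $\delta\le\delta_1$.

Put $\tau=\delta_1^{n/K}$. Each case involves at most three sequences in X. There are at most $Ce^{3\varepsilon n}$ ways to choose the comparisons and the profiles of these sequences at times −n, …, −1. Fix one choice. If δ is also confined to an interval of length O(τ), then the associated beliefs are determined to within O(τ). So are Λ and Λ′.

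In cases (a) and (b), cover $(0,\delta_1]$ by $O(1/\tau)$ intervals of length τ. For each interval, u lies within O(τ) of a fixed subspace of codimension two. These u can be covered by $O(\tau^{-(D-2)})$ balls of radius τ.

In case (c), δ is a zero of a coordinate of $(\pi^i(a)-\pi^i(a'))/(1-\delta)$ with constant term ±1. This is a power series with coefficients in {0, ±1}, and its first n coefficients have been fixed. Its truncation is $O(\delta_1^n)$ at δ. By Lemma 2, δ lies in one of K intervals of length O(τ). For each interval, u lies within O(τ) of a fixed hyperplane.

In every case the piece is covered by $Ce^{3\varepsilon n}\tau^{-(D-1)}$ balls of radius O(τ), for every n. Its dimension is therefore at most

$$D-1+\frac{3K\varepsilon}{\log(1/\delta_1)}.$$

Take the union of the pieces, let ε → 0, and then let $\delta_1\to1$ along a sequence. ∎

Two further lemmas are needed for Proposition 3. The second is classical, and we include its proof for completeness.

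**Lemma 3** *Fix (u,δ). For each m there is $T\ge m$ such that, in every play and at every $t\ge T$, the last m profiles equal $a_{-m},\dots,a_{-1}$ for some $a\in X$. For this a, $|x^i_t-\pi^i(a)|\le C\delta^m$ for all i, with C independent of m.*

**Proof:** If a string occurs in plays at arbitrarily late times, a diagonal argument extends it to an element of X. There are finitely many strings of length m, so T exists. The estimate follows from (2). ∎

**Lemma 4** *Let $f(r)=\alpha_+r+h_+$ for $r\ge0$ and $f(r)=\alpha_-r+h_-$ for $r<0$, where $0<\alpha_\pm<1$ and $h_+<0<h_-$. Put $J=[h_+,h_-)$. The itinerary of a point records the branches used along its orbit. There is a number ρ with the following property. If every finite block of a sequence s begins the itinerary of some point of J, then s is Sturmian of slope ρ when ρ is irrational, and eventually has period q when $\rho=p/q$.*

**Proof:** The interval J is invariant. Define $F=f$ on $[h_+,0)$ and $F=f+|J|$ on $[0,h_-)$, and extend by $F(r+|J|)=F(r)+|J|$. This map is continuous at 0. It jumps upward at $h_-$, because $\alpha_+h_-+h_+<\alpha_-h_++h_-$. So it is strictly increasing.

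Let $N_n(r)$ count the plus signs in the first n steps from $r\in J$. Then $F^n(r)=f^n(r)+|J|N_n(r)$. Monotonicity gives $|N_n(r)-N_n(r')|\le1$ on J. Since $\max N_n$ is subadditive and $\min N_n$ is superadditive, there is ρ with $|N_n-n\rho|\le1$ for all n.

Thus s is *balanced*: blocks of equal length differ by at most one in their number of plus signs. A balanced sequence with irrational frequency ρ is Sturmian of slope ρ (Morse and Hedlund (1940); Lothaire (2002), Chapter 2). If $\rho=p/q$, all blocks of length q that do not contain exactly p plus signs err in the same direction. Cumulative errors are bounded, so such blocks occur at only finitely many positions. Hence eventually $s_{n+q}=s_n$. ∎

**Proof of Proposition 3:** By a *finite memory rule* we mean a function giving the next profile in terms of the last m profiles, for some m. All plays that eventually obey a given rule end in one of finitely many cycles.

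If there is no indifference point, each $P_c\circ\pi^i$ is bounded away from zero on X. By Lemma 3, all plays eventually obey one finite memory rule, and we are done.

Now let $(c^*,z)$ be the unique indifference point, with $z=\pi^i(a^*)$ and $a^*\in X$. Write $P=P_{c^*}$ and $\omega_n=b^i_{-n}(a^*)$ for $n\ge1$. Along a play, write $y_t=x^i_t$, $b_t=b^i_t$ and $r_t=\ell(y_t-z)$. Define

$$k(t)=\max\{k\le t:\ b_{t-n}=\omega_n\text{ for }1\le n\le k\},$$
$$\kappa_j=\sup\{k:\ \omega_{j+n}=\omega_n\text{ for }1\le n\le k\},\qquad j\ge1.$$

So k(t) measures how far back player i's experience matches the history that makes her indifferent. Directly from the definitions,

$$k(t)>j+\kappa_j\quad\Longrightarrow\quad k(t-j)=\kappa_j.\tag{5}$$

*Step 1: three facts.* The constants and functions in (A) and (B) are the same for all plays.

**(A)** *For each K there is $m(K)\ge K$ such that, after a fixed time, the outcome of each comparison $c\ne c^*$ is a function of the last m(K) observations of the player who makes it. The same holds for $c^*$ at times with $k(t)<K$.*

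Suppose that the observed past of $a\in X$ first differs from ω at position k + 1. Then

$$\pi^i(a)-z=\delta^k\big(\pi^i(\sigma^{-k}a)-\pi^i(\sigma^{-k}a^*)\big),$$

which is nonzero by (3). So $P\circ\pi^i$ has no zero on the compact set of $a\in X$ that differ from ω within K positions. The other comparisons have no zero on X. Lemma 3 now gives (A).

**(B)** *There are $K_0$ and $T_0\ge C_0\ge1$ such that, if $k(t)\ge K_0$ and $t-k(t)\ge T_0$, then $P(y_t)$ and $r_t$ are nonzero and have the same sign. This sign is a function of player i's last $k(t)+C_0$ observations.*

By compactness, the absolute value in (3) has a lower bound η > 0. Put $k=k(t)$ and $s=t-k$. Then

$$y_t-z=\delta^k\big(y_s-\pi^i(\sigma^{-k}a^*)\big),\qquad b_{s-1}\ne\omega_{k+1}.$$

Apply Lemma 3 at time s, with $m=C_0$ large and with $T_0$ the corresponding time. It shows that $\ell(y_s-\pi^i(\sigma^{-k}a^*))$ has absolute value at least η/2. Its sign is determined by k and the $C_0$ observations before s. Hence $|r_t|\ge\eta\delta^k/2$. Taylor's formula gives $|P(y_t)-r_t|\le C\delta^{2k}$, which proves (B) for $K_0$ large.

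**(C)** *If $b_t$ eventually has period p, then so do the outcomes of player i's comparisons, and so does the play.*

Along each residue class modulo p, we eventually have $y_t=\bar y+\delta^tv$ for fixed $\bar y$ and v. Each $P_c(y_t)$ is then a polynomial in $\delta^t$, so its sign is eventually constant. Her action and her observation determine the profile, which proves (C).

*Step 2: ω is periodic.* Suppose $\kappa_p=\infty$ for some p, and take the least such p. Say that a play *locks* if, from some time on, its observations run periodically through $\omega_p,\dots,\omega_1$. By (C), such plays end in finitely many cycles.

Consider a play that does not lock. Then $t-k(t)\to\infty$. Otherwise it would equal some s infinitely often, and the play would lock from time s.

Choose K larger than $K_0$ and than each $\kappa_j$ with $0<j<p$. Put $m=m(K)$ and $M=2m+K+2p$. We claim that eventually $k(t)<M$.

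Suppose instead that $k(t)\ge M$ at a sufficiently late time t. Consider any $s\ge t-m-p$ such that the observations have kept to the periodic pattern from time t − M through time s − 1.

- If $s\not\equiv t \pmod p$, then $k(s)=\kappa_j<K$, where j is t − s reduced modulo p.
- If $s\equiv t\pmod p$, then $k(s)\ge K_0$ and $s-k(s)=t-k(t)\ge T_0$. Also $r_s=\delta^{s-t}r_t$, because one period of updating fixes z.

By (A) and (B), player i's action at such a time s depends only on s modulo p. In particular, $a_s=a_{s-p}$ for $t-m\le s<t$. Induction extends this equality to all $s\ge t$. For player i it follows from what we have just shown, and for the other players it follows from (A). So the play locks, a contradiction.

Thus every play that does not lock eventually obeys the finite memory rule given by (A) with M in place of K. The proposition holds in this case.

*Step 3: two return strings.* From now on suppose that every $\kappa_j$ is finite. Choose in turn

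$$K>\max\Big(K_0,\ \max_{j\le C_0}(j+\kappa_j)\Big),\quad m=m(K),\quad K'>\max_{j\le m}\kappa_j,\quad M=m+m(K').$$

Choose $T_1\ge T_0+M$ so that (A) holds for K and K′ from time $T_1-m$ on. Call t *critical* if $t\ge T_1$ and $k(t)\ge M$.

All critical times, in all plays, are preceded by the same m profiles. To see this, let t be critical and let $1\le j\le m$. By (5), $k(t-j)=\kappa_j<K'$. The m(K′) observations before t − j are prescribed by ω. So (A) fixes player i's action at t − j, and her observation at that time is $\omega_j$.

We next show that the outcome of $c^*$ at a critical time t determines play up to the next critical time. It determines $a_t$, by (A) and the preceding paragraph. Suppose it determines $a_t,\dots,a_{t+j-1}$. Then player i's last M + j observations at time t + j are known. In particular, we know whether t + j is critical. If it is not, (A) determines all outcomes other than that of $c^*$, and there are two possibilities for $c^*$.

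- If $k(t+j)<K$, its outcome is determined by (A).
- If $K\le k(t+j)<M$, then $j>C_0$. Otherwise (5), applied at t + j, would give $k(t)=\kappa_j<K\le M$. Therefore $k(t+j)+C_0<M+j$. Also $t+j-k(t+j)\ge T_0$, so the outcome is determined by (B).

This completes the induction. There are thus at most two strings, $R_+$ and $R_-$, possibly infinite, that lead from a critical time to the next. They do not depend on the play.

A play with finitely many critical times eventually obeys the finite memory rule given by (A) with M in place of K. Any other play has a tail $R_{s_0}R_{s_1}\cdots$, where s lists the outcomes of $c^*$ at its critical times. If s is eventually constant, this gives at most two more cycles.

*Step 4: the order of the strings.* It remains to consider a play in which both signs occur infinitely often in s. Both strings are then finite. They give player i different strings of observations, since otherwise (C) would make s eventually constant.

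If $R_\pm$ is played from time t, then (2) gives

$$r_{t+|R_\pm|}=\delta^{|R_\pm|}r_t+h_\pm$$

for constants $h_\pm$. Let f be the map that uses the + formula for $r\ge0$ and the − formula for $r<0$. It does not depend on the play. We claim that, after finitely many terms of s are deleted, every initial block of s begins an itinerary of f.

If $t-k(t)\ge T_0$ for all large t, this follows at once from (B).

Otherwise there are arbitrarily large t with $t-k(t)<T_0$. Take such a $t\ge T_1$, which is then critical. Choose n so large that $n\ge T_1+t$ and $n\ge T_0+j+\kappa_j$ for $1\le j\le t$. Since $a^*\in X$, there is a second play that begins with $a^*_{-n},\dots,a^*_{-1}$. By (5), its matching length at time n − j is $\kappa_j$ for $1\le j\le t$. So (B) applies at each of its critical times in this range, and the outcomes at those times follow an itinerary of f.

The last $t-T_0$ observations before t in the first play coincide with the last $t-T_0$ observations before n in the second. Hence, for $0\le j\le t-T_1$, time t − j is critical in the first play exactly when n − j is critical in the second. The observations between consecutive critical times distinguish $R_+$ from $R_-$, so the two plays use the same signs there. The part of s before t therefore begins an itinerary of f. Since t can be arbitrarily large, the claim follows.

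Both changes of sign occur in s. A change from + to − forces $h_+<0$ and lands in $[h_+,0)$. A change from − to + forces $h_->0$ and lands in $[0,h_-)$. So Lemma 4 applies to a tail of s. If ρ is rational, we obtain finitely many further cycles. If it is irrational, we obtain case (ii). ∎

**Proof of Proposition 4:** Call δ *exceptional* if $P_c(\pi^i(a))=0$ for some $a\in X(u,\delta)$ and some comparison c, of a player i, with $u_c(b^i_{-1}(a))\ne0$.

If her belief consists of d distributions, then $P_c(\pi^i(a))=(1-\delta)^d\sum f_n\delta^n$. Here $f_0=u_c(b^i_{-1}(a))$, which takes finitely many nonzero values. Also $|f_n|\le C(n+1)^d$, and $f_n$ depends only on the last n + 1 profiles.

Fix $\delta_1<\delta_2<1$, and apply Lemma 2 to the truncations of these series. Within one set of Lemma 1, the exceptional $\delta\le\delta_1$ are covered by $Ce^{\varepsilon n}$ intervals of length $C\delta_2^{n/K}$, where K does not depend on ε. As before, it follows that the exceptional set has dimension zero.

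Suppose δ is not exceptional. By compactness and Lemma 3, there is m such that, after a fixed time, the last m profiles determine the outcome of c whenever $u_c(b^i_{t-1})\ne0$. If $u_c(b^i_{t-1})=0$, the model is linear by hypothesis. Then $P_c(x^i_t)=\delta P_c(x^i_{t-1})$, so the outcome is the same as in the previous period. Hence the last m profiles and the previous outcomes together evolve by a fixed map of a finite set. This gives T and p. ∎

**Proof of Proposition 5:** Exclude the exceptional δ of Proposition 4. Exclude also the countably many roots of polynomials all of whose coefficients are among the numbers $u_c(b)$.

Take any $a\in A^{\mathbf Z}$ and put $x^i_t=\pi^i(\sigma^ta)$. For $s<t$, linearity gives

$$P_c(x^i_t)=\delta^{t-s}P_c(x^i_s)+(1-\delta)\sum_{n=1}^{t-s}\delta^{n-1}u_c\big(b^i_{t-n}(a)\big).$$

The sum is nonzero. So each $P_c$ vanishes at most once along a.

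Let $\mu_\beta$ be the law on $A^{\mathbf Z}$ of the stationary logit process. Its beliefs are $\pi^i(\sigma^ta)$. Let μ be a weak limit point as β → ∞, which is again shift invariant.

An action that loses λ relative to a best reply has probability at most $e^{-\beta\lambda}$. So player i's expected loss is at most $|A_i|/\beta$. The loss is a continuous function of a. Hence, under μ, all actions are almost surely best replies. An event that occurs at most once along each sequence has probability zero under a shift invariant measure. So almost surely no $P_c$ ever vanishes, and best replies are unique.

Almost surely, then, $(a_s)_{s\ge t}$ is a play for every $t\in\mathbf Z$. By Proposition 4, a is one of finitely many periodic sequences. Thus μ is a mixture of the uniform measures on these cycles. ∎
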